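# Exactly Solvable Spatial Coupling on the Erasure Channel: Volterra Solitons, Saturation at Finite Width, and Critical Seeds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give two families of LDPC ensembles on the binary erasure channel whose coupled density evolution, with a uniform window, has fixed points governed by the integrable Volterra lattice. The first family shows that threshold saturation can be exact at finite coupling width. For every $w\ge2$ it contains ensembles whose coupled threshold equals the potential threshold, which exceeds the uncoupled threshold and can be arbitrarily close to the Shannon limit. Their degrees are unbounded, with exponential tails. The second family is the Poisson ensemble in the continuum limit. For two seed shapes, and every noise level between the two thresholds, we determine the minimum seed size exactly by scattering theory. For one of these shapes we deduce the large-degree asymptotics for regular ensembles, again in the continuum limit. For both families we obtain the stationary wave and the slope of the velocity at the potential threshold explicitly.

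## I. Introduction

Spatially coupled low-density parity-check (LDPC) codes [2] are decoded by a wave. A seed of known bits lets belief propagation (BP) succeed locally, and the decoded region then spreads along the chain. As the coupling width $w$ tends to infinity, the noise level up to which this works tends to the potential threshold of the uncoupled ensemble [3]–[5].

El-Khatib and Macris [1] call this wave a soliton and derive, from an ansatz, a formula for its velocity in the continuum limit. Their work raises three quantitative questions.

1. What is lost at finite $w$? Numerically, the wave is pinned by the lattice of positions slightly before the potential threshold. This is the origin of the "wiggles" of [3].
2. Can the velocity be expressed through the uncoupled ensemble? The formula of [1] involves the unknown shape of the wave.
3. What is the minimum size of a seed?

We answer these questions exactly for special ensembles on the binary erasure channel (BEC). For these ensembles, folding the chain onto itself turns the fixed point equations into the Volterra lattice [12] or its discrete-time version [13]. The stationary decoding wave is then a kink soliton of an integrable system. The time variable of that system is the position within the fold, not the iteration number.

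For every $w\ge2$ we construct ensembles with no pinning at all, so that saturation at width $w$ is exact (Theorem 1). For these, and for the Poisson ensemble in the continuum limit, we compute the slope of the velocity at threshold (Theorem 2). We then solve the *seeded* Poisson chain for two seeds: uniform shortening over one window, and extra checks at one position (Theorem 3). Two reflection symmetries of a stuck profile determine its scattering data up to one parameter, and a sum rule gives the seed size. All statements concern density evolution (DE).

Waves and bounds on their speed are studied in [6], [8]. Critical seeds are investigated numerically in [7], [9], [10], and Kasai [11] proves that a bounded seed suffices in every dimension. We know of no earlier exact critical seed for a coupled code. We also know of no earlier one-dimensional LDPC chain that closes a positive gap to the potential threshold at finite width.

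Several ingredients have precedents. Lattice models with freely translating kinks appear in [15]. Update functions can be fitted to a prescribed profile [6], although they need not be degree distributions. The unseeded Poisson equations are the mean-field equations of the penetrable-rod fluid, whose interface is known in closed form [14], so we claim no novelty for the profile (7). Jost solutions and trace formulas are classical [16], and our use of two reflections is in the spirit of [17]. The comparison argument for the velocity follows [18].

Section II fixes notation and Section III states the results. Sections IV–VI contain the proofs. Section VII treats regular ensembles, and Section VIII concludes.

## II. Preliminaries

### A. Single System

Consider an ensemble with edge-perspective degree distributions $(\lambda,\rho)$ on the BEC$(\epsilon)$. Its design rate is $R=1-\int_0^1\rho/\int_0^1\lambda$. Put $f(y)=\epsilon\lambda(y)$, $g(x)=1-\rho(1-x)$ and $h=f\circ g$. DE iterates $h$, and its potential is
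$$U(x)=\int_0^x\big(s-h(s)\big)g'(s)\,ds. \tag{1}$$

The threshold $\epsilon_{\rm BP}$ is the noise level at which $h$ acquires a second fixed point. We call the system *bistable* if $h$ has exactly three fixed points $x_{\rm good}<x_{\rm unst}<x_{\rm bad}$, with $h'<1$ at the outer two. In that case $U(x_{\rm unst})>U(x_{\rm bad})$.

The energy gap $\Delta E=U(x_{\rm bad})-U(x_{\rm good})$ is strictly decreasing in $\epsilon$, as one sees by differentiating (1). It vanishes at the *potential threshold* $\epsilon_{\rm pot}$, which is written $\epsilon_{\rm MAP}$ in the coding sections of [1].

### B. Spatially Coupled System

In the discrete system, $z\in\mathbb Z$ and $\mu$ is uniform on $\{0,\dots,w-1\}$. In the continuum limit, $z\in\mathbb R$ and $\mu$ is uniform on $[0,1]$. Coupled DE iterates
$$(T_\epsilon x)(z)=\int\mu(du)\,f\Big(\int\mu(ds)\,g\big(x(z-u+s)\big)\Big). \tag{2}$$
This map preserves order and commutes with translations and reflections.

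Shortening a fraction $\sigma(z)$ of the bits at $z$ inserts the factor $1-\sigma(z-u)$ in the outer integral. The *terminated chain* of length $L$ has $\sigma=0$ on $\{1,\dots,L\}$ and $\sigma=1$ elsewhere. Started from $x\equiv1$, DE decreases to its largest fixed point. It stays above every *subsolution*, that is, every profile lying below its own update.

We use the following *touching principle*. Suppose that $x\le\tilde x$, $x\le T_\epsilon x$ and $\tilde x=T_\epsilon\tilde x$, with both profiles continuous in the continuum case. If they agree at one position, they agree everywhere. Indeed, $f$ and $g$ are strictly increasing, so equality spreads to neighboring positions.

We also need the stationary case of an identity from [1], [6].

**Lemma 1.** *For either window, let $X$ be nondecreasing and Lipschitz, with $X=T_\epsilon X$ at all real $z$. Then $U(X(-\infty))=U(X(+\infty))$.*

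*Proof.* Put $Y(z)=\int\mu(ds)\,g(X(z+s))$. Fubini's theorem gives $\int X\,(g\circ X)'\,dz=\int f(Y)Y'\,dz$. The two sides are the integrals of $xg'(x)$ and $h(x)g'(x)$ between the limits of $X$. ∎

## III. Solvable Ensembles and Main Results

### A. The Two Families

*Logarithmic ensembles.* Fix $w\ge2$, $k>0$ and $\epsilon_*\in(0,1)$. Set
$$\kappa=e^{-k},\qquad P_+=\frac{1-\kappa}{1-\kappa^{w+1}},\qquad P_-=\kappa^wP_+, \tag{3}$$
so that $1-P_+=\kappa(1-P_-)$. Define
$$\lambda(y)=\frac{w}{\epsilon_*d_c}\ln\frac{1-P_-}{1-P_-e^{d_vy}},\qquad
\rho(y)=\frac{w}{d_v}\ln\frac{1-P_+e^{-d_c}}{1-P_+e^{-d_c(1-y)}}, \tag{4}$$
where $d_c>wk$ and $d_v>0$ are chosen so that $\lambda(1)=\rho(1)=1$. Appendix A shows that this is possible, and that (4) gives degree distributions with minimum degree two and exponential tails. We couple this ensemble with width $w$.

*Poisson ensembles.* Fix mean degrees $r>\ell>e$ and let $\lambda(y)=e^{-\ell(1-y)}$ and $\rho(y)=e^{-r(1-y)}$. We couple this ensemble in the continuum limit. Here $x_{\rm good}>0$, because some bits have degree zero or one. Choose $k>0$ so that
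$$\ell=P_+e^{P_-},\qquad\text{where now}\quad P_+=\frac{k}{1-e^{-k}},\quad P_-=\frac{k}{e^k-1}. \tag{5}$$
Such a $k$ exists, since $P_+e^{P_-}$ runs from $e$ to $\infty$. Section IV shows that $\epsilon_{\rm pot}=\ell/r$.

### B. Statement of Main Results

Write $\tau(z)=1+e^{kz}$.

**Theorem 1 (Exact saturation at finite width).** *The logarithmic ensemble has $\epsilon_{\rm BP}<\epsilon_{\rm pot}=\epsilon_*$, and the following hold.*

1. *At $\epsilon=\epsilon_*$, every real translate of*
$$X(z)=\frac1{d_c}\ln\frac{\tau(z)}{\tau(z-w)} \tag{6}$$
*is a fixed point of the discrete recursion (2).*
2. *If $\epsilon\le\epsilon_{\rm pot}$, DE converges to zero on terminated chains of every length. If $\epsilon>\epsilon_{\rm pot}$, it fails to do so on all sufficiently long chains.*
3. *As $k\to\infty$ with $w$ and $\epsilon_*$ fixed, $R\to1-\epsilon_*$ and $\limsup\epsilon_{\rm BP}\le\epsilon_*/w$.*

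For example, $w=2$, $\kappa=0.1$ and $\epsilon_*=1/2$ give $R\approx0.497$ and $\epsilon_{\rm BP}\approx0.41$. The coupled threshold is exactly $1/2$.

For the Poisson ensemble at $\epsilon=\ell/r$, the corresponding fixed point is
$$X(z)=\frac1r\Big(P_-+\ln\frac{\tau(z)}{\tau(z-1)}\Big). \tag{7}$$

To define the velocity, iterate (2) from the step that equals $x_{\rm good}$ for $z<0$ and $x_{\rm bad}$ for $z\ge0$. Let $z_t$ be the first position at which the $t$-th iterate reaches the mean of these two values. Put $v_-=\liminf z_t/t$ and $v_+=\limsup z_t/t$.

**Theorem 2 (Velocity).** *For both families, $v_\pm=(V+o(1))(1-\epsilon/\epsilon_{\rm pot})$ as $\epsilon\uparrow\epsilon_{\rm pot}$. For the logarithmic ensemble, with $X$ as in (6) and $G=g\circ X$,*
$$\frac1V=\int_0^1\frac{\sum_{z\in\mathbb Z}X'(z-\theta)\,G'(z-\theta)}{\sum_{z\in\mathbb Z}X(z-\theta)\,G'(z-\theta)}\,d\theta. \tag{8}$$
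*For the Poisson ensemble in the continuum limit,*
$$V=\frac{2}{P_++P_--2P_+P_-}. \tag{9}$$

Formula (9) is the slope predicted in [1], expressed through the two stable fixed points alone. At finite width, the prediction of [1] amounts to averaging the numerator and denominator of (8) separately.

We now seed the infinite Poisson chain in one of two ways.

- **Seed (a).** Shorten a fraction $s$ of the bits at every position of one window.
- **Seed (b).** At one position, add $s$ times as many checks as a window contains. Each bit in their range receives a Poisson$(s\ell)$ number of new edges.

A seed *succeeds* if the limit of DE is everywhere at most $x_{\rm good}$.

Let $\epsilon_{\rm BP}<\epsilon<\ell/r$, and define $p,q>0$ by $p^2=rx_{\rm bad}$ and $q^2=\ell e^{-p^2}$. Put
$$\Omega(\eta)=\eta-pq\sinh\eta,\qquad \Gamma(\eta)=\frac{\sinh\Omega(\eta)}{\sqrt{p^2+q^2-2pq\cosh\eta}}. \tag{10}$$
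We will see that $\Omega$ has a unique positive zero $\eta_c$, and that $\Gamma$ is finite on $[0,\eta_c]$. On this interval define
$$\mathcal J(\eta)=\frac1\pi\int_0^\pi\ln\Big(1+\Gamma(\eta)^2\,\frac{p^2+q^2+2pq\cos\phi}{\sin^2(\phi+pq\sin\phi)}\Big)(1+pq\cos\phi)\,d\phi-2\Omega(\eta). \tag{11}$$

**Theorem 3 (Critical seeds).** *Consider the Poisson ensemble in the continuum limit, with $\epsilon_{\rm BP}<\epsilon<\ell/r$. Seed (a) succeeds if and only if*
$$s>1-\exp\Big(-\max_{0<\eta<\eta_c}\mathcal J(\eta)\Big).$$
*Seed (b) succeeds if and only if*
$$s>\max_{0<\eta<\eta_c}\frac{\mathcal J(\eta)\,\Gamma(\eta)^2}{\sinh^2(\mathcal J(\eta)/2)}.$$
*When either seed fails, the limit of DE tends to $x_{\rm bad}$ as $|z|\to\infty$.*

## IV. Derivation of Exact Threshold Saturation

### A. Density Evolution as a Volterra Lattice

Take the logarithmic ensemble at $\epsilon=\epsilon_*$. Then
$$g(x)=\frac w{d_v}\ln\frac{1-P_+e^{-d_cx}}{1-P_+}.$$
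Let $y_z=\frac1w\sum_{j=0}^{w-1}g(x_{z+j})$, and put $Q_z=P_+e^{-d_cx_z}$ and $P_z=P_-e^{d_vy_z}$. The fixed point equations become
$$P_z=A\prod_{j=0}^{w-1}(1-Q_{z+j}),\qquad Q_z=A\prod_{j=0}^{w-1}(1-P_{z-j}), \tag{12}$$
where $A=P_-/(1-P_+)^w=P_+/(1-P_-)^w$.

Fold the chain by setting $u^t_{2n}=Q_{t+n(w+1)-1}$ and $u^t_{2n+1}=P_{t+n(w+1)}$. Dividing consecutive equations in (12) gives
$$u_n^{t+1}(1-u_{n-1}^{t+1})=u_n^t(1-u_{n+1}^t).$$
This is the discrete-time Volterra lattice [13].

Its kink can be verified directly. By (3),
$$\tau(z)-P_+\tau(z-w)=(1-P_+)\tau(z+1),\qquad \tau(z)-P_-\tau(z+w)=(1-P_-)\tau(z-1).$$
For the profile (6), the first identity gives $g(X(z))=\frac w{d_v}\ln\frac{\tau(z+1)}{\tau(z)}$. The inner average in (2) telescopes to $Y(z)=\frac1{d_v}\ln\frac{\tau(z+w)}{\tau(z)}$. The second identity gives $f(Y(z))=\frac w{d_c}\ln\frac{\tau(z)}{\tau(z-1)}$, and the outer average telescopes to $X(z)$. This holds for every real $z$ and proves Theorem 1(1).

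### B. Final Steps of the Derivation

In the variable $Q$, the map $h$ is the second iterate of $Q\mapsto A(1-Q)^w$. This map has negative Schwarzian derivative. The derivative of its second iterate therefore has no positive local minimum, so there are at most three fixed points.

Two fixed points are $x=0$ and $x=wk/d_c$, which correspond to $Q=P_\pm$. At both,
$$h'=\frac{w^2P_+P_-}{(1-P_+)(1-P_-)}=\Big(\frac{w\sinh(k/2)}{\sinh(wk/2)}\Big)^2<1.$$
The system is thus bistable. Since $h(x)>x$ on $(x_{\rm unst},x_{\rm bad})$, we have $\epsilon_{\rm BP}<\epsilon_*$. Lemma 1, applied to (6), gives $\epsilon_{\rm pot}=\epsilon_*$.

Let $\epsilon\le\epsilon_*$, and let $x$ be the limit of DE on a terminated chain. It has finite support and satisfies $x\le T_{\epsilon_*}x$. Hence $\max x\le x_{\rm bad}$, and the touching principle makes this inequality strict. Consequently $x\le X(\cdot-\theta)$ for very negative $\theta$. If $x\ne0$, there is a largest such $\theta$, and for it the two profiles touch. They must then coincide, which is impossible because $X>0$. So $x=0$.

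Now let $\epsilon>\epsilon_*$. Put $m(z)=\min\{X(z),X(n-z)\}$, so that $\|T_{\epsilon_*}m-m\|_\infty\to0$ as $n\to\infty$. Let $x=(m-a)_+$ with $a>0$ small. Since $h'<1$ at both limits of $X$, there are constants $B$ and $\varrho<1$ such that
$$T_\epsilon x\ge m-\varrho a-o(1)$$
at positions farther than $B$ from $0$ and $n$. At the other positions, $m\ge X(-B)$ and $T_\epsilon x\ge(\epsilon/\epsilon_*)(m-O(a)-o(1))$. For small $a$ and then large $n$, the profile $x$ is therefore a nonzero subsolution with finite support. A translate of it blocks every sufficiently long chain.

This proves part 2. Part 3 is proved in Appendix A. ∎

### C. The Poisson Kink

Put $b=\epsilon r$ and $H=rx$. The fixed points of the single system solve $b=H\exp(\ell e^{-H})$, and at such a point $h'=\ell He^{-H}$. The function $H\exp(\ell e^{-H})$ has exactly two critical points, on opposite sides of $H=1$. So the system is bistable for $b$ in an open interval with left end $r\epsilon_{\rm BP}$. In this interval $h'(x_{\rm unst})>1$ and $pq<1<p$.

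At $b=\ell$, the values $P_\pm$ of (5) are fixed points with $h'=P_+P_-<1$. Thus $\ell$ belongs to the interval. For the profile (7),
$$Q:=\ell e^{-rX}=P_+-\frac{\tau'}\tau,\qquad
\ell\exp\Big(-\int_z^{z+1}Q\Big)=P_-\frac{\tau(z+1)}{\tau(z)}=P_-+\frac{\tau'(z)}{\tau(z)}.$$
Integrating the last expression over $[z-1,z]$ returns $rX(z)$. Hence (7) is a fixed point, and $\epsilon_{\rm pot}=\ell/r$ by Lemma 1.

Finally, $\Omega$ is strictly concave on $[0,\infty)$ and $\Omega'(0)>0$. The relation $p^2=be^{-q^2}$ gives $\Omega(\ln(p/q))=\frac12\ln(b/\ell)$. For $b<\ell$ it follows that $\eta_c$ exists and $\eta_c<\ln(p/q)$, as required in (10).

## V. Derivation of the Velocity

We treat both families together. Write $T=T_{\epsilon_{\rm pot}}$ and $T_\epsilon=(1-\delta)T$. Let $X_\theta=X(\cdot-\theta)$ and $G_\theta=g\circ X_\theta$. We work with bounded profiles, continuous in the continuum case, and $\langle\cdot,\cdot\rangle$ denotes the sum or integral of a product over positions. The functions $f$ and $g$ remain smooth and increasing slightly beyond the ranges that occur along $X$.

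*The linearization.* Let $D_\theta$ be the derivative of $T$ at $X_\theta$. It is a positive operator with $D_\theta X'_\theta=X'_\theta$. The form $\langle g'(X_\theta)Z_1,D_\theta Z_2\rangle$ is symmetric, so
$$\langle G'_\theta,D_\theta Z\rangle=\langle G'_\theta,Z\rangle.$$
The row sums of $D_\theta$ tend to $\varrho=h'(x_{\rm good})=h'(x_{\rm bad})<1$ at infinity. Thus $D_\theta$ is a strict contraction plus a compact operator, and $I-D_\theta$ is Fredholm of index zero.

Its kernel is spanned by $X'_\theta$. To see this, let $Z=D_\theta Z$, and subtract a multiple of $X'_\theta$ so that $Z(0)=0$. We have $|Z|\le D_\theta|Z|$, and pairing with $G'_\theta>0$ forces equality. The zero of $|Z|$ then spreads to all positions.

It follows that $I-D_\theta+X'_\theta\langle G'_\theta,\cdot\rangle$ is invertible.

*Comparison profiles.* Fix a small real $a\ne0$ and put
$$V_a(\theta)=\frac{\langle G'_\theta,X_\theta-a\rangle}{\langle G'_\theta,X'_\theta\rangle}>0.$$
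There is a unique bounded $Z_\theta$ with
$$(I-D_\theta)Z_\theta=V_a(\theta)X'_\theta-X_\theta+a,\qquad\langle G'_\theta,Z_\theta\rangle=0.$$
It depends continuously on $\theta$, and $Z_{\theta+1}$ is a translate of $Z_\theta$. For $W_\theta=X_\theta+\delta Z_\theta$, Taylor's formula gives, uniformly in $z$ and $\theta$,
$$T_\epsilon W_\theta=W_{\theta+\delta V_a(\theta)}-\delta a+o(\delta).$$

The limits of $Z_\theta$ at $\pm\infty$ are $(a-X(\pm\infty))/(1-\varrho)$. The limits of $W_\theta$ therefore exceed the stable fixed points at noise $\epsilon$ by $\delta a/(1-\varrho)+O(\delta^2)$.

For $a>0$ and small $\delta$, some $W_{\theta_0}$ thus lies above the initial step. By induction, the $t$-th iterate lies below $W_{\theta_t}$, where $\theta_{t+1}=\theta_t+\delta V_a(\theta_t)$. For $a<0$ the inequalities are reversed.

Each step increases $\int_0^{\theta_t}d\theta/V_a(\theta)$ by $\delta+O(\delta^2)$, and $V_a$ has period one. Letting $t\to\infty$, then $\delta\to0$, then $a\to0$, we obtain Theorem 2 with $1/V=\int_0^1d\theta/V_0(\theta)$. This is (8).

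In the Poisson case $V_0$ is constant. We have $G'=-Q'/\ell$ and $rX=\ln(\ell/Q)$, with $-Q'=(P_+-Q)(Q-P_-)$. Also $P_+-P_-=\ln(P_+/P_-)=k$. Hence
$$V=\frac{\int_{P_-}^{P_+}\ln(\ell/Q)\,dQ}{\int_{P_-}^{P_+}(P_+-Q)(Q-P_-)\,dQ/Q}
=\frac{k}{k\big(\tfrac12(P_++P_-)-P_+P_-\big)},$$
which is (9). ∎

## VI. Derivation of the Critical Seeds

### A. Stuck Profiles

Center the window and the seed, and let $K$ be the indicator of $[-\frac12,\frac12]$. Seeded DE iterates
$$\mathcal T_JH=K*P,\qquad P=b\exp(-K*Q-JK),\qquad Q=\ell e^{-H}. \tag{13}$$
For seed (a), $e^{-J}=1-s$; by monotonicity we may assume $s<1$. For seed (b), $J=sQ(0)$ is recomputed at each iteration. Both recursions are increasing in $H$ and decreasing in $s$.

Let $\mathcal K$ be the set of even, $b$-Lipschitz functions with values in $[0,p^2]$ that are nondecreasing in $|z|$. It is convex, and compact for the norm $\sup_z e^{-|z|}|H(z)|$. Convolution with $K$ preserves evenness together with monotonicity in $|z|$. Hence $\mathcal T_J$ maps $\mathcal K$ into itself, and the limit of DE belongs to $\mathcal K$.

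A *solution* is a pair $(H,J)\in\mathcal K\times[0,\infty)$ with $H=\mathcal T_JH$. Its limit $H(\infty)$ is a fixed point of the single system. We call the solution *stuck* if $H(\infty)=p^2$.

**Lemma 2.** *For a stuck solution, $P-p^2$ and $Q-q^2$ decay exponentially. A solution with $J>0$ that is not stuck satisfies $H\le rx_{\rm good}$.*

*Proof.* Put $d=H(\infty)-H$, which is nonincreasing on $[0,\infty)$. In the stuck case, linearization at infinity gives $d(z)\le\varrho\,d(z-1)$ for large $z$, with $\varrho<1$. This proves the first claim.

For the second, we must exclude $H(\infty)=rx_{\rm unst}$. In that case $d\ge\varrho\,K*K*d$ for large $z$, now with $\varrho>1$. In particular $d(z)\ge\varrho\,d(z+1)$, so $D(z)=\int_z^\infty d$ is finite. It is convex for $z>0$, and Jens's inequality gives $D\ge\varrho\,K*K*D\ge\varrho D$ for large $z$.

Thus $d$ vanishes for large $z$. By the touching principle $H$ is constant, which contradicts $J>0$. ∎

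### B. The Lax Pair and Two Reflections

Fix a stuck solution. For $0<t<1$, let $u_n(t)=Q(t+n/2)$ for even $n$ and $u_n(t)=P(t+n/2)$ for odd $n$. Extend these functions continuously to $[0,1]$. Differentiating (13) gives the Volterra lattice
$$\dot u_n=u_n(u_{n-1}-u_{n+1}). \tag{14}$$
Evenness, and the jumps of $P$ at $\pm\frac12$, give
$$u_n(t)=u_{-2-n}(1-t),\qquad u_{-n}(0)=u_n(0)\ \ (n\ge2),\qquad u_{-1}(0)=e^{-J}u_1(0). \tag{15}$$

Put $c_n=\sqrt{u_n}$. Its background value $\bar c_n$ is $q$ for even $n$ and $p$ for odd $n$, and we write $\bar u_n=\bar c_n^2$. Define
$$(\mathcal L\psi)_n=c_{n-1}\psi_{n-1}+c_n\psi_{n+1},\qquad
(\mathcal B\psi)_n=\tfrac12\big(c_{n-1}c_{n-2}\psi_{n-2}-c_nc_{n+1}\psi_{n+2}\big).$$
Equation (14) says that $\dot{\mathcal L}=\mathcal B\mathcal L-\mathcal L\mathcal B$. For each $\xi\in\mathbb C$, the equations
$$\mathcal L\psi=\xi\psi,\qquad\dot\psi=\mathcal B\psi \tag{16}$$
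are therefore compatible. They reduce to a linear differential equation for any two consecutive entries, so their solutions form a two-dimensional space $\mathcal V_\xi$.

By (15), we can define two linear maps of $\mathcal V_\xi$ by
$$(\mathcal R\psi)_n(t)=\psi_{-1-n}(1-t),\qquad(\mathcal S\psi)_{1-n}(0)=\psi_n(0)\quad(n\ge2).$$
At $t=\frac12$, the map $\mathcal R$ swaps $\psi_{-1}$ and $\psi_0$. At $t=0$, the eigenvalue equations at $n=-1,0,1,2$ give
$$(\mathcal S\psi)_0=e^{J/2}\psi_1,\qquad(\mathcal S\psi)_1=e^{-J/2}\psi_0+2\gamma\xi\psi_1,\qquad
\gamma:=\frac{\sinh(J/2)}{\sqrt{Q(0)}}.$$
Consequently
$$\operatorname{tr}\mathcal R=0,\qquad\operatorname{tr}\mathcal S=2\gamma\xi,\qquad\det\mathcal R=\det\mathcal S=-1. \tag{17}$$
The unknown profile enters (17) only through the number $\gamma$.

From now on, quantities without a time argument are taken at $t=\frac12$. The spectrum of $\mathcal L$ on square-summable sequences is symmetric, with essential part $p-q\le|\xi|\le p+q$. Zero is not an eigenvalue: for $\xi=0$ the even and odd entries decouple, and each nonzero solution grows at one end. We may thus define $\eta(H,J)\ge0$ by
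$$\operatorname{dist}(0,\operatorname{spec}\mathcal L)^2=p^2+q^2-2pq\cosh\eta.$$

**Proposition 3.** *If a stuck solution has $J>0$, then $0<\eta<\eta_c$, $\gamma=\Gamma(\eta)$ and $J=\mathcal J(\eta)$. If $J=0$, then either $H\equiv p^2$ and $\eta=0$, or $\eta=\eta_c$.*

### C. Proof of Proposition 3

For $0<|\zeta|\le1$ with $\zeta\ne-q/p$, set
$$\varphi_0=\sqrt{p+q\zeta},\qquad\varphi_{-1}=\sqrt{p+q/\zeta},\qquad\varphi_{n+2}=\zeta\varphi_n,\qquad\xi=\varphi_0\varphi_{-1}.$$
We take principal roots. The sequence $\varphi$ solves the background eigenvalue equation, and $\xi^2=p^2+q^2+pq(\zeta+\zeta^{-1})$.

Appendix B constructs the *Jost solution* $\psi\in\mathcal V_\xi$, with $\psi_n=\varphi_nF_n(\zeta)$ and $F_n\to1$ as $n\to+\infty$. Each $F_n$ is analytic in a neighborhood of the closed unit disc and is real for real $\zeta$.

As $n\to+\infty$, the coefficients of the differential equation for $(\psi_n,\psi_{n+1})$ approach their background values. Therefore
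$$\psi_n(t)/\varphi_n\to\exp\big(\tfrac{pq}2(\zeta^{-1}-\zeta)(t-\tfrac12)\big).$$
Compare $(\mathcal S\psi)_{1-n}(0)=\psi_n(0)$ with $(\mathcal R\psi)_{1-n}(0)=\psi_{n-2}(1)$. These sequences are bounded and asymptotically proportional, so their constant Wronskian is zero. We obtain
$$\mathcal S\psi=M\,\mathcal R\psi,\qquad M=\zeta\exp\big(\tfrac{pq}2(\zeta-\zeta^{-1})\big). \tag{18}$$

*Step 1: the unit circle.* Let $\zeta=e^{i\phi}\ne\pm1$. Then $\xi$ is real and $M=e^{i(\phi+pq\sin\phi)}$. The Wronskian $c_n(\psi_n\bar\psi_{n+1}-\psi_{n+1}\bar\psi_n)$ equals $pq(\zeta^{-1}-\zeta)\neq0$. So we can write $\mathcal R\psi=\beta\psi+\alpha\bar\psi$. Taking the Wronskian with $\psi$ at $n=-1$ gives
$$\alpha(\zeta)=\frac{c_{-1}(\psi_{-1}^2-\psi_0^2)}{pq(\zeta^{-1}-\zeta)}
=\frac{c_{-1}\big[(q+p\zeta)F_{-1}^2-\zeta(p+q\zeta)F_0^2\big]}{pq(1-\zeta^2)}. \tag{19}$$
Thus $\alpha$ is analytic near the closed disc, apart from possible simple poles at $\pm1$. Appendix B shows that
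$$2\ln\alpha(0)=-\sum_{n\in\mathbb Z}\ln\frac{u_n}{\bar u_n},\qquad
pq\,\frac{\alpha'(0)}{\alpha(0)}=-\sum_{n\in\mathbb Z}(u_n-\bar u_n). \tag{20}$$
It also shows that $0<\alpha(-q/p)\le1$, with equality only if $H\equiv p^2$.

In the basis $(\psi,\bar\psi)$, the identities (17) for $\mathcal R$ read $\bar\beta=-\beta$ and $|\alpha|^2=1+|\beta|^2$. By (18), the trace of $\mathcal S$ is $\beta(M-M^{-1})$. Hence
$$\beta=\frac{2\gamma\xi}{M-M^{-1}},\qquad
|\alpha|^2=1+\gamma^2\,\frac{p^2+q^2+2pq\cos\phi}{\sin^2(\phi+pq\sin\phi)}. \tag{21}$$

*Step 2: the zeros of $\alpha$.* By (19), a zero in the open disc means that $\mathcal R\psi=\varsigma\psi$ with $\varsigma=\pm1$. Then $\psi$ decays at both ends, so $\xi$ is a real eigenvalue and $\zeta\in(0,1)\cup(-1,-q/p)$. Conversely, every positive eigenvalue outside the essential spectrum is simple and arises in this way.

At such a zero, $\mathcal S$ has eigenvalue $\varsigma M$ by (18). So (17) gives
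$$2\gamma\xi=\varsigma(M-M^{-1}). \tag{22}$$

There is no zero in $(0,1)$. Otherwise the largest eigenvalue of $\mathcal L$ would give one. Its eigenvector is positive, so $\varsigma=1$, while $0<M<1$. This contradicts (22).

At a zero $\zeta=-e^{-\eta'}$, equation (22) becomes
$$\gamma\xi=\varsigma\sinh\Omega(\eta'). \tag{23}$$
Let $\mathcal L_+$ be the restriction of $\mathcal L$ to $n\ge0$. Then
$$\psi_0/\psi_{-1}=c_{-1}\big((\xi-\mathcal L_+)^{-1}\big)_{00}.$$
On $(0,p-q)$, this function of $\xi$ has strictly negative derivative between its poles. It tends to $+\infty$ as $\xi\downarrow0$, because $q<p$ gives $\mathcal L_+$ a square-summable null vector on the even sites. The zeros of $\alpha$ are therefore simple, and their signs $\varsigma$, in order of increasing $\xi$, are $+1,-1,\dots$

Suppose $J>0$. By (23), the first zero has $\eta'<\eta_c$. A second would have a smaller $\eta'$, hence $\Omega(\eta')>0$, but also $\varsigma=-1$. This is impossible, so there is at most one zero.

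There is also at least one. In the identity
$$\mathcal R\psi=(\alpha+\beta)\psi+\alpha(\bar\psi-\psi),$$
let $\zeta\to-1$ along the circle. Entrywise, $\bar\psi-\psi=O(|\zeta+1|)$, while $\psi$ has a nonzero limit. So $\alpha+\beta$ stays bounded. Continuing $\beta$ by (21), we see that $\alpha+\beta$ has no pole at $-1$. As $\zeta\downarrow-1$ on the real axis, $\beta\to+\infty$, and hence $\alpha\to-\infty$. Since $\alpha(0)>0$, a zero exists.

The unique zero is $-e^{-\eta}$, with $\eta=\eta(H,J)\in(0,\eta_c)$. Equation (23) gives $\gamma=\Gamma(\eta)$.

Now suppose $J=0$. Any zero has $\eta'=\eta_c$, by (23). If there is none, then $|\alpha|=1$ on the circle forces $\alpha\equiv1$, and so $H\equiv p^2$.

*Step 3: the sum rule.* Let $J>0$. The Blaschke factor of $\alpha$ is $(\zeta+e^{-\eta})/(1+e^{-\eta}\zeta)$. The Poisson–Jensen formula gives
$$\ln\alpha(0)=\frac1\pi\int_0^\pi\ln|\alpha|\,d\phi-\eta,\qquad
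\frac{\alpha'(0)}{\alpha(0)}=\frac2\pi\int_0^\pi\ln|\alpha|\cos\phi\,d\phi+2\sinh\eta.$$
Combining these with (20) and (21), we get
$$\mathcal J(\eta)=-\sum_n\ln\frac{u_n}{\bar u_n}-\sum_n(u_n-\bar u_n).$$

Put $N=\int_{\mathbb R}(P-p^2+Q-q^2)\,dz$. Unit windows tile the line, so (13) gives $\sum_n\ln(u_n/\bar u_n)=-N-J$. By (14), the sum $\sum_n(u_n(t)-\bar u_n)$ is independent of $t$. It therefore equals its average over $[0,1]$, which is $N$. Hence $\mathcal J(\eta)=J$. ∎

### D. Final Steps of the Derivation

**Proposition 4.** *The set $\Sigma$ of stuck solutions is compact, and every $\eta_0\in(0,\eta_c)$ is attained on it.*

*Proof.* Proposition 3 bounds $J$ on $\Sigma$. Fix $m\in(rx_{\rm unst},p^2)$, and suppose that stuck solutions $H_i$ converge to a solution that is not stuck. Then $H_i(z_i)=m$ for some $z_i\to\infty$. A subsequence of $H_i(\cdot+z_i)$ converges to a nondecreasing unseeded fixed point that joins $rx_{\rm good}$ or $rx_{\rm unst}$ to $p^2$. This contradicts Lemma 1, because $\epsilon<\epsilon_{\rm pot}$. So $\Sigma$ is compact.

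The set $\Sigma$ is also open among all solutions, since being stuck means exceeding $m$ somewhere. By monotonicity, convergence in $\Sigma$ is uniform in $z$. Thus $\mathcal L$ varies continuously in operator norm, and $\eta$ is continuous on $\Sigma$.

We use the fixed point index for continuous self-maps of a compact convex set [19, Sec. 11]. It has the following properties.

- It depends only on the fixed points enclosed, and is zero if there are none.
- It is one on a nonempty, convex, relatively open set whose closure is mapped into that set.
- For a continuous one-parameter family, it is constant on the slices of a relatively open set with no fixed points on its boundary.

Suppose that $\eta_0$ is omitted. Then $\Sigma_0=\Sigma\cap\{\eta<\eta_0\}$ is compact and open among all solutions. It has a bounded neighborhood in $\mathcal K\times[0,\infty)$ whose closure contains no other solution. The index of $\mathcal T_J$ on the slices of this neighborhood is constant, and it is zero for large $J$.

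At $J=0$, Proposition 3 shows that the slice contains only the fixed point $H\equiv p^2$. This is also the only fixed point in the convex set $\{H\in\mathcal K:H(0)>m\}$, because $H\ge m$ implies $\mathcal T_0^nH\to p^2$. The closure of this set is mapped into it. The index is therefore one, a contradiction. ∎

*Proof of Theorem 3.* By Propositions 3 and 4, the pairs $(J,Q(0))$ of stuck solutions with $J>0$ are exactly
$$\Big(\mathcal J(\eta),\ \frac{\sinh^2(\mathcal J(\eta)/2)}{\Gamma(\eta)^2}\Big),\qquad0<\eta<\eta_c.$$
The corresponding seed sizes are $1-e^{-J}$ for (a) and $J/Q(0)$ for (b). Each attains a maximum $s^*$ on the compact set $\Sigma$.

If $s\le s^*$, a maximizing solution is a subsolution for the seed of size $s$, so the limit of DE is stuck. If $s>s^*$, the limit cannot be stuck, and the seed succeeds by Lemma 2. ∎

## VII. Application to Regular Ensembles of Large Degree

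For $0<c<1$, define
$$\Theta(c)=\min_{m>\ln(1/c)}\frac{m}{(1-e^{-m}/c)^2}.$$

**Corollary 5.** *Fix $R\in(0,1)$ and $0<\epsilon<1-R$, and put $c=\epsilon/(1-R)$. Let $\ell\to\infty$ with $\ell/r\to1-R$. In the continuum limit, the critical size of seed (a) is*
$$s^*=1-\frac{\Theta(c)+o(1)}{c\,\ell},$$
*both for the Poisson ensemble and for the $(\ell,r)$-regular ensemble.*

As $\epsilon$ approaches the Shannon limit, $\Theta(c)\to2.455\ldots$

*Proof.* Consider first any Poisson parameters with $b/\ell\to c$. Then $p^2=b-o(1)$, and $q$ is exponentially small. In (11), substitute $\omega=\phi+pq\sin\phi$ and use
$$\frac1\pi\int_0^\pi\ln\Big(1+\frac{B^2}{\sin^2\omega}\Big)d\omega=2\operatorname{arcsinh}B\qquad(B\ge0).$$
This gives $\mathcal J=2\operatorname{arcsinh}(p\Gamma)-2\Omega+o(1)$, uniformly in $\eta$.

Put $m=p^2+q^2-2pq\cosh\eta$. Then $\mathcal J\le\ln(p^2/m)+o(1)$, so only bounded $m$ can contribute to the maximum. For bounded $m$, we have $2\Omega=m+\ln c+o(1)$, and hence
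$$\frac{e^{\mathcal J}}b=\frac{(1-e^{-m}/c)^2}{m}+o(1).$$
This proves the Poisson case.

We need one more estimate, for the stuck solution whose $m$ is the minimizer in $\Theta(c)$. Proposition 3 gives $H(0)=m+o(1)$. For $0<z<1$, monotonicity of $P$ and its jump at $\frac12$ give
$$H'(z)=P(z+\tfrac12)-P(z-\tfrac12)\ge(e^J-1)H(0).$$
Consequently
$$K*Q\le(K*Q)(0)\le\frac{2\ell}{(e^J-1)H(0)}=O(1). \tag{24}$$

For the regular ensemble, put $\ell_1=\ell-1$, $r_1=r-1$, $b=\epsilon r_1$ and $H=r_1x$. Its recursion is (13) with
$$Q=\ell_1(1-H/r_1)^{r_1},\qquad P=b\,e^{-JK}(1-K*Q/\ell_1)^{\ell_1}.$$
We use the bounds $(1-y^2/n)e^{-y}\le(1-y/n)^n\le e^{-y}$ for $0\le y\le n$.

Splitting at $H=r_1^{1/3}$ gives $Q\ge(1-o(1))\ell_1e^{-H}-o(1)$, uniformly in $H$. The regular update is therefore at most a Poisson update with asymptotically equal parameters. When the latter succeeds, $H$ becomes exponentially small. The regular limit then vanishes, since it satisfies $\sup H\le b(\sup H)^{\ell_1}$.

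Conversely, take the stuck solution of (24) for the Poisson parameters $\ell_1$ and $b(1-\ell_1^{-1/2})$. By the same bounds and (24), it is a subsolution of the regular recursion for large $\ell$. The two estimates match. ∎

## VIII. Conclusion

For suitable degree distributions, the stationary decoding wave is a soliton of the Volterra lattice. This gives LDPC ensembles whose threshold saturation is exact already at $w=2$. It also gives an exact solution of the Poisson chain for two kinds of seed.

Our results are confined to the BEC, and three further restrictions remain. Theorem 1 uses unbounded degrees, and we do not know whether polynomial degree distributions can saturate exactly in one dimension. Theorem 2 gives the velocity only to first order at the threshold. Theorem 3 treats two prescribed seed shapes, so the minimum over all shapes remains open, as does the critical length of a fully shortened interval.

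## Appendix A: Parameters of the Logarithmic Ensemble

By (3),
$$A=\frac{(1-\kappa)(1-\kappa^{w+1})^{w-1}}{(1-\kappa^w)^w}.$$
Strict concavity of $n\mapsto\ln(1-\kappa^n)$ gives $A<1$. The conditions $\rho(1)=1$ and $\lambda(1)=1$ read
$$d_v=w\ln\frac{1-P_+e^{-d_c}}{1-P_+},\qquad
\epsilon_*=\frac w{d_c}\ln\frac{1-P_-}{1-P_-e^{d_v}}.$$
The first implies $P_-e^{d_v}=A(1-P_+e^{-d_c})^w<A$. The right side of the second is therefore continuous in $d_c\in[wk,\infty)$. It equals $1$ at $d_c=wk$ and tends to $0$, so every $\epsilon_*\in(0,1)$ is attained.

Both functions in (4) are positive multiples of a series $\sum_{n\ge1}a^n(e^{ndy}-1)/n$ with $ae^d<1$. Such a series has no constant term, positive Taylor coefficients, and radius of convergence greater than one. This proves the claims made after (4).

Termwise integration gives
$$\frac{\epsilon_*}{1-R}=
\frac{\operatorname{Li}_2(P_-e^{d_v})-\operatorname{Li}_2(P_-)+d_v\ln(1-P_-)}
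{\operatorname{Li}_2(P_+)-\operatorname{Li}_2(P_+e^{-d_c})+d_c\ln(1-P_+e^{-d_c})}.$$
Let $k\to\infty$. Then $P_+\to1$, $P_-\to0$, $P_-e^{d_v}\to1$ and $d_c\to\infty$, while $d_v<\ln(1/P_-)$. Numerator and denominator both tend to $\pi^2/6$, so $R\to1-\epsilon_*$.

Finally, at $\epsilon=\epsilon_*$,
$$h(x)=\frac w{d_c}\ln\frac{1-P_-}{1-A(1-P_+e^{-d_cx})^w}.$$
At $x=k/d_c$, the last denominator is $(w+1)\kappa+O(\kappa^2)$, so $h(x)/x\to w$. Since $\epsilon_{\rm BP}=\epsilon_*\inf_{x>0}x/h(x)$, Theorem 1(3) follows.

## Appendix B: The Jost Solution

Substituting $\psi_n=\varphi_nF_n$ into $\mathcal L\psi=\xi\psi$ gives
$$(\bar c_{n-1}+\zeta\bar c_n)F_n=c_{n-1}F_{n-1}+\zeta c_nF_{n+1}. \tag{25}$$
Put $e_j=\bar c_{j-1}-c_{j-1}+\zeta(\bar c_j-c_j)$. Any solution of
$$F_n=1+\sum_{j>n}\Big(\sum_{i=n+1}^j\frac{\zeta^{j-i}}{c_{i-1}}\Big)e_jF_j$$
solves (25). By Lemma 2, $e_j$ decays exponentially. For large $n$, this equation is therefore a contraction on bounded sequences, uniformly for $\zeta$ in a disc of radius slightly greater than one. Its solution is analytic in $\zeta$ and tends to $1$ uniformly as $n\to+\infty$. Recurrence (25) extends it to all $n$.

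Expanding (25) at $\zeta=0$ gives
$$\frac{F_{n-1}}{F_n}=\frac{\bar c_{n-1}}{c_{n-1}}\Big(1-\zeta\,\frac{u_n-\bar u_n}{pq}+O(\zeta^2)\Big).$$
Expanding (19) gives
$$\alpha=\frac{c_{-1}}pF_{-1}^2\Big(1-\zeta\,\frac{u_{-1}-p^2}{pq}+O(\zeta^2)\Big).$$
Multiply the first relation over $n\ge0$, insert the result in the second, and use $u_n=u_{-2-n}$. This yields $\alpha(0)>0$ and (20).

At $\zeta=-q/p$, the left side of (25) vanishes for odd $n$. Hence
$$\alpha(-q/p)=\frac{c_{-1}}pF_0^2,\qquad F_0=\prod_{n\ge0}\frac{q\,c_{2n+1}}{p\,c_{2n}}>0.$$
Since $P\le p^2$ and $Q\ge q^2$, we have $\alpha(-q/p)\le1$. Equality forces $P(0)=c_{-1}^2=p^2$, and then $H\equiv p^2$ by monotonicity.

## References

[1] R. El-Khatib and N. Macris, "The velocity of the propagating wave for spatially coupled systems with applications to LDPC codes," arXiv:1701.04318.

[2] A. Jiménez Felström and K. S. Zigangirov, "Time-varying periodic convolutional codes with low-density parity-check matrix," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

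[3] S. Kudekar, T. Richardson, and R. Urbanke, "Threshold saturation via spatial coupling: Why convolutional LDPC ensembles perform so well over the BEC," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[4] A. Yedla, Y.-Y. Jian, P. S. Nguyen, and H. D. Pfister, "A simple proof of Maxwell saturation for coupled scalar recursions," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[5] S. Kumar, A. J. Young, N. Macris, and H. D. Pfister, "Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[6] S. Kudekar, T. Richardson, and R. Urbanke, "Wave-like solutions of general one-dimensional spatially coupled systems," arXiv:1208.5273.

[7] F. Caltagirone, S. Franz, R. Morris, and L. Zdeborová, "Dynamics and termination cost of spatially coupled mean-field models," arXiv:1310.2121.

[8] V. Aref, L. Schmalen, and S. ten Brink, "On the convergence speed of spatially coupled LDPC ensembles," arXiv:1307.3780.

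[9] S. Cammerer, V. Aref, L. Schmalen, and S. ten Brink, "Triggering wave-like convergence of tail-biting spatially coupled LDPC codes," arXiv:1507.01970.

[10] R. Sokolovskii, A. Graell i Amat, and F. Brännström, "On doped SC-LDPC codes for streaming," arXiv:2104.11090.

[11] K. Kasai, "Threshold saturation from a bounded region in multidimensional spatially coupled codes over the BEC," arXiv:2609.24568.

[12] M. Kac and P. van Moerbeke, "On an explicitly soluble system of nonlinear differential equations related to certain Toda lattices," *Adv. Math.*, vol. 16, 1975.

[13] R. Hirota and S. Tsujimoto, "Conserved quantities of a class of nonlinear difference-difference equations," *J. Phys. Soc. Japan*, vol. 64, 1995.

[14] S. J. Hemingway, J. S. Rowlinson, and J. P. R. B. Walton, "The liquid–gas interface of the one-dimensional penetrable-rod model," *J. Chem. Soc., Faraday Trans. 2*, vol. 79, 1983.

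[15] J. M. Speight and R. S. Ward, "Kink dynamics in a novel discrete sine-Gordon system," *Nonlinearity*, vol. 7, 1994.

[16] G. Teschl, *Jacobi Operators and Completely Integrable Nonlinear Lattices*. Amer. Math. Soc., 2000.

[17] E. K. Sklyanin, "Boundary conditions for integrable equations," *Funct. Anal. Appl.*, vol. 21, 1987.

[18] P. C. Fife and J. B. McLeod, "The approach of solutions of nonlinear diffusion equations to travelling front solutions," *Arch. Rational Mech. Anal.*, vol. 65, 1977.

[19] H. Amann, "Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces," *SIAM Rev.*, vol. 18, 1976.
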